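# Renormalizing Farkas certificates to isolate relatively irreducible infeasible subsystems: a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The irreducible infeasible subsystems of a linear system can be read off the vertices of its alternative polyhedron. This fails when some inequalities are hard and irreducibility is required only among the others, because some vertices are then not relatively irreducible infeasible subsystems (RIISs). We ask whether these vertices can be removed by normalizing the Farkas certificates differently. We first observe that every system has a polyhedron with exactly one vertex per RIIS, each vertex being a certificate, over which one can optimize in polynomial time if large numbers are written as powers. Our main result is that, unless NP ⊆ P/poly, no linear program of polynomial encoding length has such vertices in general, even with additional variables. More precisely, we give systems of size polynomial in $N$, with $2^N$ RIISs and with nonnegativity as the only hard constraints. Under the same assumption, a polynomial-size program whose vertices are all certificates of RIISs reaches fewer than $2^{N^\gamma}$ of them, for every $\gamma>0$ and infinitely many $N$.

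**Keywords** Systems of linear inequalities · Irreducible infeasible set · Alternative polyhedron · Extended formulations · Computational complexity

## 1 Introduction

An infeasible linear model is usually explained by an irreducible infeasible subsystem (IIS). Such an explanation is cheap to obtain. By the theorem of Gleeson and Ryan (1990), the IISs are the supports of the vertices of one small polyhedron. Any vertex returned by a solver is an IIS, together with multipliers that prove its infeasibility, and every IIS is returned for some objective.

In many models, part of the inequalities cannot be relaxed. This distinction goes back to Chinneck and Dravnieks (1991), and it also appears in the selection of Benders' cuts (Codato and Fischetti (2006); Fischetti et al. (2010)). Omer and Poss (2021) formalized it with relatively irreducible infeasible subsystems (RIISs). They project the alternative polyhedron on the multipliers of the relaxable inequalities and show that every RIIS supports a vertex of the projection. They also show that other vertices may exist, so they follow the linear program (LP) with a filtering algorithm. Kellner et al. (2019) meet the same difficulty for block semidefinite systems, and ask under which conditions all extreme points have minimal block support.

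However, Farkas certificates form a cone, and the alternative polyhedron is only one way of normalizing this cone. We therefore ask the following question.

> Is there always a small LP whose vertices are certificates of RIISs, and in which every RIIS appears?

Known hardness results do not settle it. Finding a smallest IIS is NP-hard (Amaldi et al. (2003)), and so is the generation of all IISs (Khachiyan et al. (2008)). Both results hold without hard constraints, where the answer to the question is positive. Lower bounds on extended formulations, such as that of Fiorini et al. (2015) for the correlation polytope, concern a prescribed set of vertices. Here, each of exponentially many vertices may slide independently along its ray.

Our answer has two parts. First, this freedom is enough to make optimization easy, if the scaling factors may have exponentially many digits (Proposition 1). Second, unless NP ⊆ P/poly, no choice of factors with polynomially many digits can do so for a certain explicit family of systems (Theorem 4). Under this assumption, the answer to the question is therefore negative (Corollary 1).

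The closest arguments we know are those of Papadimitriou et al. (2008) and Buchfuhrer et al. (2010) for maximal-in-range mechanisms. They use the Sauer–Shelah lemma and nonuniform advice to embed an NP-hard problem in any large set of outcomes, and we borrow this as a first step. It does not suffice here, since it ignores the scaling factors and Proposition 1 shows that these can destroy the hardness. The new step is an amplification argument. It shows that efficient optimization forces the logarithms of the factors to spread over a superpolynomial range.

Section 2 recalls the characterizations of IISs and RIISs. Section 3 defines the polyhedra under study and proves the positive result. Section 4 constructs the hard systems, Section 5 proves the lower bound, and Section 6 lists what remains open.

### 1.1 Notations

We consider an infeasible rational system
$$\mathcal S:\ Ax\le a,\ Bx\le b,$$
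whose hard part $\mathcal A=\{Ax\le a\}$ is feasible, and where $B$ has $m$ rows. We also use the following notations.

- For $J\subseteq[m]=\{1,\dots,m\}$, the system $\mathcal B_J$ consists of the rows of $Bx\le b$ indexed by $J$. We call $J$ *infeasible* if $\mathcal A\cup\mathcal B_J$ is infeasible.
- The support of a vector $z$ is $\sigma(z)$, and the incidence vector of a set $J$ is $\mathbf 1_J$.
- The size of a largest independent set of a graph $G$ is $\alpha(G)$.
- Encoding lengths refer to the usual binary encoding of rational numbers.
- P/poly is the class of problems decided by Boolean circuits of polynomial size.

## 2 Certificates and irreducible subsystems

**Definition 1 (Omer and Poss (2021))** An RIIS is an inclusionwise minimal infeasible set $J\subseteq[m]$.

When $\mathcal A$ is empty, the RIISs are the IISs. The alternative polyhedron of $\mathcal S$ is
$$P=\{(y,z)\ge 0 : A^Ty+B^Tz=0,\ a^Ty+b^Tz\le -1\}.$$
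We call *certificate* any positive multiple of a point of its projection $\mathrm{Proj}_z(P)$. By Farkas' lemma, $J$ is infeasible if and only if it contains the support of a certificate.

**Theorem 1 (Gleeson and Ryan (1990))** *The supports of the vertices of $P$ are exactly the index sets of the IISs of $\mathcal S$.*

For RIISs, only one inclusion survives. Each RIIS supports a vertex of $\mathrm{Proj}_z(P)$, but the converse fails (Omer and Poss (2021), Proposition 1 and Example 2).

## 3 Exact polyhedra

**Definition 2** A nonempty rational polyhedron $Q\subseteq\mathbb R^m_+$ is *irreducible* for $\mathcal S$ if each of its vertices is a certificate whose support is an RIIS. It is *exact* if, in addition, every RIIS is the support of a vertex.

The definition puts no condition on the rays of $Q$. By Theorem 1, $P$ is exact when $\mathcal A$ is empty. In the following example, a change of normalization restores exactness.

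*Example 1* The counterexample of Omer and Poss (2021) is
$$\mathcal A:\ x_1\le1,\ x_2\le 1,\qquad Bx\le b:\ x_1-x_2\le-\tfrac12,\ -x_1-x_2\le-3 .$$
Its only RIIS is $\{2\}$, whereas
$$\mathrm{Proj}_z(P)=\{z: 0\le z_1\le z_2,\ \tfrac12z_1+z_2\ge1\}$$
has the two vertices $(0,1)$ and $(\frac23,\frac23)$. If the last inequality is replaced with $z_2-z_1\ge1$, only $(0,1)$ remains. □

Such a repair is always possible with a lexicographic scaling. For an RIIS $J$, let $z^J$ be the $z$-part of the lexicographically smallest point of the face $\{(y,z)\in P:\sigma(z)\subseteq J\}$. This point is a vertex of $P$, it can be computed in polynomial time, and $\sigma(z^J)=J$.

Let $\Gamma\ge2$ be an integer of polynomial encoding length such that all nonzero coordinates of vertices of $P$ lie in $[1/\Gamma,\Gamma]$. Set
$$M=m\Gamma^2,\qquad e(J)=\sum_{j\in J}2^j,\qquad Q^{\rm lex}=\mathrm{conv}\{M^{e(J)}z^J: J\text{ is an RIIS}\}+\mathbb R^m_+ .$$

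**Proposition 1** *The polyhedron $Q^{\rm lex}$ is exact and has one vertex per RIIS. Given a rational vector $d\ge0$, a vertex minimizing $d^Tz$ over $Q^{\rm lex}$ can be found in polynomial time, in the form of the pair $(e(J),z^J)$.*

*Proof* Every vertex is one of the points $M^{e(J)}z^J$. Conversely, no other such point has its support in $J$. Hence $M^{e(J)}z^J$ is the only vertex of the nonempty face defined by $z_j=0$ for $j\notin J$.

Let $J^*$ give an optimal vertex, and let $\theta=\max_{j\in J^*}d_j$ and $F=\{j:d_j\le\theta\}$. Apply the deletion filter of Chinneck and Dravnieks (1991) to $F$. That is, scan the indices in decreasing order, and delete an index whenever the remaining set stays infeasible. The result is the RIIS $J\subseteq F$ that minimizes $e$. If $J\ne J^*$, then $e(J)\le e(J^*)-1$, so
$$M^{e(J)}d^Tz^J\le M^{e(J^*)-1}m\Gamma\theta=M^{e(J^*)}\theta/\Gamma\le M^{e(J^*)}d^Tz^{J^*}.$$
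In both cases, $J$ is optimal.

It thus suffices to run the filter for each $\theta\in\{d_1,\dots,d_m\}$ for which $F$ is infeasible, and to keep the best result. Two positive values $\xi M^{e}$ and $\xi'M^{e'}$ can be compared in polynomial time. Indeed, the larger exponent decides if $|e-e'|$ exceeds the total encoding length of $\xi$ and $\xi'$, and otherwise $M^{|e-e'|}$ can be computed. □

*Remark 1* The factors $M^{e(J)}$ may have exponentially many digits, so Proposition 1 does not provide a small LP. It does show that any impossibility proof has to use the size of the numbers.

## 4 A family of systems with rigid certificates

Consider $N$ Boolean variables and their $2N$ literals, and denote the negation of a literal $p$ by $\bar p$. Let $E_N$ be the family of sets of one or two literals that do not contain a complementary pair, so that $|E_N|=2N^2$. For $z\in\mathbb R^{E_N}$, we write $z_{pq}$ for the coordinate indexed by $\{p,q\}$. In particular, $z_{pp}$ corresponds to $\{p\}$. By convention, $z_{p\bar p}=0$.

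Let $Hz\ge0$ denote the inequalities
$$z_{pq}\le z_{pp}\qquad\text{for all literals }p,q,\tag{1}$$
$$z_{pq}\le z_{ps}+z_{q\bar s}\qquad\text{for all literals }p,q,s.\tag{2}$$
The matrix $H$ has $O(N^3)$ rows, and its entries are in $\{0,\pm1\}$. We define the system $\mathcal S_N$ by
$$\mathcal A:\ x\ge0,\qquad Bx\le b:\ H^Tx\le-\mathbf 1 .$$
Its relaxable inequalities are indexed by $E_N$, and
$$\mathrm{Proj}_z(P)=\{z\ge0: Hz\ge0,\ \mathbf 1^Tz\ge1\}.$$
The certificates are thus the nonzero vectors $z\ge0$ that satisfy (1) and (2).

For $u\in\{0,1\}^N$, let $J(u)\subseteq E_N$ consist of the sets whose literals are all true under $u$. The next proof adapts the classical resolution argument for 2-SAT.

**Lemma 1** *The RIISs of $\mathcal S_N$ are the $2^N$ sets $J(u)$. The certificates with support $J(u)$ are the positive multiples of $\mathbf 1_{J(u)}$.*

*Proof* The vector $\mathbf 1_{J(u)}$ satisfies (1). It also satisfies (2), because one of $s$ and $\bar s$ is true. Hence $J(u)$ is infeasible.

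Now let $z$ be any certificate, and let $T$ be a maximal set of literals such that $z_{pq}>0$ for all $p,q\in T$, including $p=q$. By (1), $T$ is nonempty. By our convention, it contains no complementary pair.

Suppose that $T$ contains neither $s$ nor $\bar s$. By maximality, $z_{ps}=0$ for some $p\in T\cup\{s\}$. We may take $p\in T$, because $z_{ss}=0$ implies $z_{ps}=0$ for all $p$. Likewise, $z_{q\bar s}=0$ for some $q\in T$. Then (2) gives $z_{pq}=0$, a contradiction.

So $T$ is the set of true literals of some $u$, and $J(u)\subseteq\sigma(z)$. Since no set $J(u)$ contains another, these sets are the RIISs.

Finally, suppose that $\sigma(z)=J(u)$. For true literals $p,q,s$, inequality (2) reads $z_{pq}\le z_{ps}$. Exchanging $q$ and $s$ gives equality. Hence $z_{pq}=z_{pp}=z_{qq}$, and $z$ is constant on $J(u)$. □

The vertices of an exact polyhedron for $\mathcal S_N$ are therefore the points $\lambda(u)\mathbf 1_{J(u)}$, for an arbitrary positive rational function $\lambda$. For constant $\lambda$, their convex hull is affinely isomorphic to the correlation polytope.

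## 5 The lower bound

### 5.1 Statement of the result

We rely on two published results.

**Theorem 2 (Sauer (1972); Shelah (1972))** *If $U\subseteq\{0,1\}^N$ and $|U|>\sum_{i<n}\binom Ni$, then there are $n$ coordinates on which $U$ takes all $2^n$ values.*

**Theorem 3 (Håstad (1999); Zuckerman (2007))** *For every $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish graphs on $h$ vertices with $\alpha(G)\ge h^{1-\varepsilon}$ from those with $\alpha(G)\le h^{\varepsilon}$.*

The lower bound applies to any optimization method, and it does not require the vertices to be exactly certificates. We state it with the following terms.

**Definition 3** Let $(Q_N)$ be a sequence of nonempty rational polyhedra $Q_N\subseteq\mathbb R_+^{E_N}$.

- The sequence is *tractable* if the vertices of $Q_N$ have encoding length polynomial in $N$, and $\min\{d^Tz:z\in Q_N\}$ can be computed in polynomial time for nonnegative integer vectors $d$. The algorithm may use an advice string of polynomial length that depends only on $N$.
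- The sequence is *balanced* if the ratio of two nonzero coordinates of the same vertex of $Q_N$ is bounded by a polynomial in $N$.

Balance does not compare different vertices, whose norms may differ by exponential factors. By Lemma 1, every sequence of irreducible polyhedra for the systems $\mathcal S_N$ is balanced.

**Theorem 4** *Assume that NP ⊄ P/poly. Let $(Q_N)$ be a tractable and balanced sequence such that every vertex of $Q_N$ is supported by an RIIS of $\mathcal S_N$. Then, for every $\gamma>0$, there are infinitely many $N$ for which fewer than $2^{N^\gamma}$ RIISs are supports of vertices of $Q_N$.*

**Corollary 1** *Assume that NP ⊄ P/poly. For each $N$, let*
$$Q_N=\{z:\ \exists\,\xi,\ C_Nz+D_N\xi\le g_N\}$$
*be irreducible for $\mathcal S_N$, where $(C_N,D_N,g_N)$ is rational and has encoding length polynomial in $N$. Then, for every $\gamma>0$ and infinitely many $N$, fewer than $2^{N^\gamma}$ of the $2^N$ RIISs are supports of vertices of $Q_N$. In particular, the polyhedra $Q_N$ cannot all be exact.*

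*Proof* The preimage of a vertex of $Q_N$ is a nonempty face of the polyhedron in $(z,\xi)$. Such a face contains a point of polynomial encoding length (Schrijver (1986), Chapter 10). With $(C_N,D_N,g_N)$ as advice, optimization over $Q_N$ is linear programming. The sequence is thus tractable. It is balanced by Lemma 1, so Theorem 4 applies. □

*Remark 2* Corollary 1 covers every replacement of the inequality $a^Ty+b^Tz\le-1$ by linear constraints of polynomial encoding length, with or without new variables. It does not require these constraints to be found efficiently.

The rest of this section proves Theorem 4. We measure how much a cost can be lowered by changing a given set of Boolean variables. For random weights, some small gain is almost always available (Lemma 2). If a gain is almost always available on every subset of a certain size, then it is also available by changing very few variables of a larger set, or else we could approximate $\alpha(G)$ (Lemma 4). Such short moves can be repeated many times, which multiplies the gain (Lemma 3). After a constant number of rounds, the gain exceeds what numbers of polynomial length allow.

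### 5.2 Gains

Let $(Q_N)$ satisfy the hypotheses of Theorem 4. Suppose, for a contradiction, that there is $\gamma\in(0,1]$ such that at least $2^{N^\gamma}$ RIISs support vertices of $Q_N$ for all large $N$.

Given a large integer $n$, set $N=\lceil n^{2/\gamma}\rceil$. Then
$$2^{N^\gamma}\ge2^{n^2}>(N+1)^n\ge\sum_{i<n}\binom Ni .$$
By Lemma 1 and Theorem 2, the assignments represented by vertices of $Q_N$ take all values on some $n$ variables, which we renumber $1,\dots,n$. For a vertex $v$, let $u(v)\in\{0,1\}^n$ be the restriction of its assignment to these variables. From now on, all literals refer to these $n$ variables. For $\{p,q\}\in E_N$, we have $v_{pq}>0$ if and only if both $p$ and $q$ are true under $u(v)$.

Since $N$ is polynomial in $n$, there is an integer $c\ge1$, independent of $n$, such that:

- all nonzero coordinates of vertices lie in $[2^{-n^c},2^{n^c}]$;
- two nonzero coordinates of the same vertex have ratio at most $n^c$.

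For a vector $w$ of positive integer weights on the $2n$ literals, define
$$\varphi_w(v)=\sum_pw_pv_{pp},\qquad f(w,u)=\min\{\varphi_w(v): v\text{ is a vertex and }u(v)=u\}.$$
All probabilities below refer to a uniformly random pair $(w,u)$ in
$$\Omega=[n]^{2n}\times\{0,1\}^n .$$
On $\Omega$, we have $2^{-n^c}\le f\le n^22^{n^c}$.

For $W\subseteq[n]$ and an integer $r\ge1$, define the *gain*
$$g_W^r(w,u)=\max_{u'}\ \ln\frac{f(w,u)}{f(w,u')},$$
where $u'$ ranges over the vectors that differ from $u$ in at most $r$ positions, all in $W$. We write $g_W$ when the number of changed positions is not restricted. The bounds on $f$ give
$$0\le g_W\le 4n^c.\tag{3}$$

The first lemma is a variant of the isolation lemma of Mulmuley et al. (1987). Its proof follows the injection argument of Ta-Shma (2015).

**Lemma 2** *Let $\eta=1/(2n^{c+2})$. For every $I\subseteq[n]$, we have $\Pr[g_I<\eta]\le8\cdot2^{-|I|}$.*

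*Proof* Let $(w,u)\in\Omega$ satisfy $g_I(w,u)<\eta$. Obtain $w'$ from $w$ by adding 1 to the weight of every literal that is false under $u$. Then $f(w',u)=f(w,u)$.

Let $u'\ne u$ agree with $u$ outside $I$, and let $v$ be a vertex with $u(v)=u'$. Some literal $p$ is true under $u'$ and false under $u$. The sum $\varphi_w(v)$ has $n$ nonzero terms, each at most $n\cdot n^cv_{pp}$. Hence $v_{pp}\ge2\eta\,\varphi_w(v)$, and
$$\varphi_{w'}(v)\ge(1+2\eta)\varphi_w(v)\ge \exp(\eta)f(w,u')>f(w,u)=f(w',u).$$
So $u$ is the unique minimizer of $f(w',\cdot)$ among the vectors that agree with it outside $I$.

It follows that $w'$ and the coordinates of $u$ outside $I$ determine $u$, and then $w$. Since $w'\in[n+1]^{2n}$, there are at most $(n+1)^{2n}2^{n-|I|}$ such pairs $(w,u)$. We conclude by dividing by $|\Omega|=n^{2n}2^n$ and using $(1+1/n)^{2n}\le8$. □

The second lemma shows that short moves accumulate.

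**Lemma 3** *For all $W\subseteq[n]$, $\Delta>0$ and integers $r,t\ge1$,*
$$\Pr[g_W<t\Delta]\le(n+1)^{tr}\,\Pr[g_W^r<\Delta].$$

*Proof* Start from a pair $(w,u)$ with $g_W(w,u)<t\Delta$, and keep $w$ fixed. As long as the current pair satisfies $g_W^r\ge\Delta$, change at most $r$ positions of $W$ so as to lower $\ln f$ by at least $\Delta$. Only positions of $W$ are ever changed, so fewer than $t$ moves are possible. The process ends at a pair $(w,u')$ with $g_W^r(w,u')<\Delta$, where $u'$ is within Hamming distance $tr$ of $u$. At most $(n+1)^{tr}$ vectors $u$ are that close to a given $u'$. □

The third lemma is the only one that uses the optimization algorithm.

**Lemma 4** *Let $W\subseteq[n]$, let $k\le|W|$ and $r$ be positive integers, and let $\Delta,\beta>0$. Suppose that*

1. *$\Pr[g_I<\Delta]\le\beta$ for every $I\subseteq W$ with $|I|=k$;*
2. *$\Pr[g_W^r<\Delta]>2\beta$.*

*Then there is a circuit that accepts every graph $G$ on $W$ with $\alpha(G)\ge k$ and rejects every graph on $W$ with $\alpha(G)\le r$. Its size is bounded by a polynomial in $n$ that does not depend on $W,k,r,\Delta,\beta$.*

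*Proof* Let $Z=\{g_W^r<\Delta\}\subseteq\Omega$. For each $I\subseteq W$ of size $k$, fewer than half of the elements of $Z$ satisfy $g_I<\Delta$. If we draw $n$ elements of $Z$ independently and uniformly, they all satisfy $g_I<\Delta$ with probability less than $2^{-n}$. There are at most $2^n$ sets $I$. We can therefore fix a list of $n$ elements of $Z$ such that, for every such $I$, some element of the list satisfies $g_I\ge\Delta$.

Let $G$ be a graph on $W$, and let $(w,u)$ belong to the list. For $j\in[n]$, let $p_j$ be the literal on variable $j$ that is false under $u$. Call the following coordinates *forbidden*:

- $\{p_j\}$, for $j\in[n]\setminus W$;
- $\{p_j,p_{j'}\}$, for every edge $jj'$ of $G$.

A vertex $v$ vanishes on all forbidden coordinates if and only if the positions where $u(v)$ differs from $u$ form an independent set of $G$.

Now minimize over $Q_N$ the objective
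$$\sum_pw_pz_{pp}+(n^24^{n^c}+1)\sum_{e\text{ forbidden}}z_e .$$
The minimum is attained at a vertex. A vertex with $u(v)=u$ has value at most $n^22^{n^c}$, whereas a vertex with a nonzero forbidden coordinate has a larger value. The optimal value is thus
$$\min\{f(w,u'): u'\text{ differs from }u\text{ on an independent set of }G\}.\tag{4}$$

The circuit computes (4) for every element of the list. It accepts if one of these values is at most the corresponding threshold $\exp(-\Delta)f(w,u)$.

If $G$ has an independent set $I$ of size $k$, then some element of the list satisfies $g_I\ge\Delta$, and the circuit accepts. If $\alpha(G)\le r$, then every $u'$ in (4) differs from $u$ in at most $r$ positions, all in $W$. Since the list is contained in $Z$, the circuit rejects.

Each threshold can be replaced with the largest value $f(w,u')$ that does not exceed it, or with 0 if there is none. This changes no comparison, and the new threshold is a rational number of polynomial encoding length. The list, the thresholds and the advice of Definition 3 are built into the circuit, whose size is therefore polynomial in $n$. □

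### 5.3 Proof of Theorem 4

Fix the constants $L=8c+9$ and $\varepsilon=1/(4L)$. For every large $h$, we construct a circuit of polynomial size for the problem of Theorem 3 on graphs with $h$ vertices. Set
$$\rho=\lceil h^{\varepsilon}\rceil,\qquad n=h\rho^L,\qquad r=\rho^{L+1},\qquad t=\lceil h^{1/2}\rceil .$$
We have $n=O(h^{5/4})$, so $n\le h^2$ for large $h$. We use the objects of Section 5.2 for this value of $n$. For $i=0,\dots,L$, let
$$k_i=h\rho^i,\qquad \Delta_i=t^i\eta,\qquad \beta_i=8\cdot2^{-h}\bigl(2(n+1)^{tr}\bigr)^i,$$
and consider the statement
$$(\mathrm H_i)\qquad \Pr[g_W<\Delta_i]\le\beta_i\quad\text{for every }W\subseteq[n]\text{ with }|W|=k_i .$$

Statement $(\mathrm H_0)$ holds by Lemma 2. We claim that $(\mathrm H_L)$ fails for large $h$. On the one hand, $tr=O(h^{3/4+\varepsilon})$ with $\varepsilon<\frac14$, so
$$\log_2\beta_L=3-h+L\bigl(1+tr\log_2(n+1)\bigr)<0 .$$
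On the other hand,
$$\Delta_L\ge\frac{h^{L/2}}{2n^{c+2}}\ge\tfrac12h^{2c+1/2}>4h^{2c}\ge4n^c .$$
By (3), we get $\Pr[g_{[n]}<\Delta_L]=1>\beta_L$. Since $k_L=n$, this proves the claim.

There is thus an index $i\in[L]$ such that $(\mathrm H_{i-1})$ holds and $(\mathrm H_i)$ fails. Let $W$ be a set of size $k_i$ that violates $(\mathrm H_i)$. Then
$$\Pr[g_W<t\Delta_{i-1}]>\beta_i=2(n+1)^{tr}\beta_{i-1},$$
and Lemma 3 yields
$$\Pr[g_W^r<\Delta_{i-1}]>2\beta_{i-1}.$$
Together with $(\mathrm H_{i-1})$, this is the hypothesis of Lemma 4 for $k=k_{i-1}$, $\Delta=\Delta_{i-1}$ and $\beta=\beta_{i-1}$.

Given a graph $G$ on $h$ vertices, let $G'$ be the disjoint union of $\rho^i$ copies of $G$. It has $k_i$ vertices, which we identify with $W$, and $\alpha(G')=\rho^i\alpha(G)$. Apply the circuit of Lemma 4 to $G'$.

- If $\alpha(G)\ge h^{1-\varepsilon}$, then $\alpha(G')\ge\rho^i h/\rho=k_{i-1}$, and the circuit accepts.
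- If $\alpha(G)\le h^\varepsilon$, then $\alpha(G')\le\rho^{i+1}\le r$, and the circuit rejects.

The circuit has size polynomial in $h$, and it exists for all large $h$. By Theorem 3, NP ⊆ P/poly, which contradicts our assumption. □

## 6 Conclusion

Without hard constraints, one small LP has the certificates of the irreducible subsystems as its vertices. We have shown that, unless NP ⊆ P/poly, this property can be lost as soon as the variables are required to be nonnegative, and that no renormalization of polynomial encoding length then recovers it. The obstacle lies in the size of the numbers, since factors with exponentially many digits give an exact polyhedron over which optimization is easy. Finding one RIIS by filtering of course remains polynomial.

Three questions are left open.

1. Theorem 4 requires balanced vertices. This covers all certificates of $\mathcal S_N$. We do not know whether a small LP can encode the RIISs with vertices that are not certificates and whose coordinates have superpolynomial ratios.
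2. Our lower bound on the number of digits is superpolynomial, while Proposition 1 uses exponentially many.
3. For LPs, one may hope to remove the complexity assumption. Sheshadri (2026) proves unconditional lower bounds for monotone circuits built from rational LPs whose bit length is charged. A bound of this kind for the gap problem of Theorem 3 would be a natural route.
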